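# A SHORT PROOF OF UNIVERSALITY AT THE CLOSURE OF A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=H_0+V$, with $H_0$ a fixed Hermitian matrix and $V$ drawn from the Gaussian unitary ensemble. Brézin and Hikami found that, where a gap in the spectrum of $H$ closes, the level correlations are governed by the Pearcey kernel, independently of $H_0$. We give a short, self-contained proof. We assume that the gap-closing conditions hold on the critical scale, and that no single eigenvalue of $H_0$ dominates the sum of the inverse fourth powers of all of them. The source need not be symmetric or bounded, and need not have a limiting spectral distribution. The proof integrates along the three straight lines $\operatorname{Re}z^3=0$. On these lines one algebraic identity controls the whole integrand for every source, and gives an error bound at finite $N$.

## I. INTRODUCTION

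When a Gaussian Hermitian matrix is added to a deterministic source $H_0$, the mean density of levels may have a gap, and the gap may be closed by tuning $H_0$. Brézin and Hikami [1] discovered that the correlations near the closing point have a limit on the scale $N^{-3/4}$, and expressed its kernel through two Pearcey integrals. They treated the source with eigenvalues $\pm1$, and then any symmetric source whose distribution $\rho_0$ satisfies $\int a^{-2}\rho_0(da)=1$ and has a finite inverse fourth moment. Their derivation expands the exponent of an exact double integral to fourth order. To make it a proof, one must control the integrand far from the origin.

This has been done in several ways. For the source $\pm a$, Tracy and Widom [2] tilt the contour by a small angle tied to a cutoff, and estimate the explicit integrand separately on the two sides of the cutoff. Theirs is the shortest earlier proof we know, and the closest to ours. Bleher and Kuijlaars [3] treat the same source by a $3\times3$ Riemann–Hilbert problem, and Adler, Orantin and van Moerbeke [4] allow unequal multiplicities. General sources are treated by Capitaine and Péché [5], by Erdős, Krüger and Schröder [6], by Claeys, Neuschel and Venker [7], and by Neuschel and Venker [8]. These proofs use contours adapted to the source, drawing on the theory of free convolution [9], and combine a local analysis at the saddle point with separate estimates on the remaining arcs.

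We show that one fixed pair of contours serves for all sources, with no cutoff. The reason is that, for real $\beta$,

$$
\operatorname{Re}\frac{z^4}{1-\beta z}
=\frac{\operatorname{Re}z^4-\beta|z|^2\operatorname{Re}z^3}{|1-\beta z|^2}. \tag{1.1}
$$

The exact remainder in the expansion of the exponent is an average over $\beta$ of $z^4/(1-\beta z)$. Where $\operatorname{Re}z^3=0$, its real part therefore has the sign of $\operatorname{Re}z^4$, however large $z$ may be. This sign is positive on the imaginary axis and negative on the lines at angles $\pm\pi/6$, which is what the two integrations require. We have not found this argument in the literature.

Section II derives the known finite-$N$ kernel on these contours. The only random matrix results that we quote for it are the Weyl and Harish-Chandra–Itzykson–Zuber integration formulas. Section III contains the estimate, and Section IV deduces universality. The closed form of the limiting kernel is obtained in the Appendix.

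## II. THE KERNEL AT FINITE $N$

Let $V$ be an $N\times N$ Hermitian matrix with density proportional to $\exp(-\frac N2\operatorname{Tr}V^2)$, and let $H_0$ have nonzero real eigenvalues $a_1,\dots,a_N$. Put

$$
m_k=\frac1N\sum_j a_j^{-k},\qquad L=(Nm_4)^{1/4},\qquad b_j=\frac1{La_j},
$$

so that $\sum_j b_j^4=1$. We measure the eigenvalues $\lambda$ of $H=H_0+V$ in the variable

$$
x=\frac NL(\lambda+m_1)=N^{3/4}m_4^{-1/4}(\lambda+m_1). \tag{2.1}
$$

For $n\le N$, the correlation function $R_n$ is the density of the expected number of ordered $n$-tuples of levels with distinct indices, in this variable. Define

$$
F(z)=e^{\mu z+vz^2/2}\prod_j(1-b_jz),\qquad \mu=\sum_jb_j,\qquad v=\frac N{L^2}. \tag{2.2}
$$

Let $\Gamma$ be the counterclockwise boundary of the two sectors $|\arg(\pm z)|<\pi/6$. It comes in to the origin along the rays of direction $\pm e^{i\pi/6}$, and goes out along those of direction $\pm e^{-i\pi/6}$. The imaginary axis is oriented upwards. Together, $\Gamma$ and $i\mathbb R$ form the set $\operatorname{Re}z^3=0$. We shall use two geometric facts:

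$$
|1-\beta z|\ge\tfrac12\quad(\beta\in\mathbb R,\ z\in\Gamma\cup i\mathbb R),
\qquad
|w-z|\ge|wz|^{1/2}\quad(w\in i\mathbb R,\ z\in\Gamma). \tag{2.3}
$$

The first holds because the three lines are at distance at least $\sin(\pi/6)$ from the point $1$. The second holds because $w$ and $z$ make an angle of at least $\pi/3$, so that $|w-z|^2\ge|w|^2+|z|^2-|wz|\ge|wz|$.

We now show that $R_n(x_1,\dots,x_n)=\det[K_N(x_i,x_k)]_{i,k\le n}$, where

$$
K_N(x,y)=\frac1{(2\pi i)^2}\int_{i\mathbb R}dw\int_\Gamma dz\;
\frac{F(w)\,e^{-xw}}{F(z)\,e^{-yz}}\,\frac1{w-z}. \tag{2.4}
$$

Up to the choice of contours, this formula is due to Brézin and Hikami [10]; see also Johansson [11]. The derivation by Lagrange interpolation is the standard one [2,12].

Suppose first that the $a_j$ are distinct, and let $\Delta$ denote the Vandermonde determinant. The Jacobian for diagonalizing $H$ is proportional to $\Delta(\lambda)^2$. For Hermitian $A,B$ with simple spectra $(\alpha_j)$, $(\lambda_k)$, the Haar average of $e^{\operatorname{Tr}AUBU^\dagger}$ is a constant times $\det[e^{\alpha_j\lambda_k}]/(\Delta(\alpha)\Delta(\lambda))$ [13]. Hence the eigenvalues of $H$ have density proportional to $\Delta(\lambda)\det[e^{Na_j\lambda_k}]\prod_ke^{-N\lambda_k^2/2}$. In the variable (2.1) the density is proportional to

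$$
\Delta(x)\,\det[e^{c_jx_k}]\,\prod_k\gamma(x_k),\qquad c_j=1/b_j, \tag{2.5}
$$

where $\gamma$ is the normal density of mean $\mu$ and variance $v$.

The function $F(w)/(w-c_j)$ is a polynomial of degree $N-1$ times $e^{\mu w+vw^2/2}=\int e^{wx}\gamma(x)\,dx$. By Fourier inversion,

$$
f_j(x)=\frac1{2\pi i}\int_{i\mathbb R}\frac{F(w)\,e^{-xw}}{F'(c_j)(w-c_j)}\,dw
$$

is a polynomial of degree $N-1$ times $\gamma(x)$, and

$$
\int_{\mathbb R}e^{wx}f_j(x)\,dx=\frac{F(w)}{F'(c_j)(w-c_j)}.
$$

Both sides are entire in $w$. Setting $w=c_k$ gives $\int e^{c_kx}f_j(x)\,dx=\delta_{jk}$.

In particular the $f_j$ are linearly independent, so $\det[f_j(x_k)]$ is a nonzero multiple of $\Delta(x)\prod_k\gamma(x_k)$. Thus (2.5) is proportional to the $N\times N$ determinant $\det[K_N(x_i,x_k)]$, with

$$
K_N(x,y)=\sum_jf_j(x)\,e^{c_jy}. \tag{2.6}
$$

By biorthogonality, $\int K_N(x,u)K_N(u,y)\,du=K_N(x,y)$ and $\int K_N(u,u)\,du=N$. Integrating the $n\times n$ determinant over $x_n$ then gives $N-n+1$ times the determinant of size $n-1$, as in Dyson's argument [14]. Indeed, in each permutation the index $n$ is either fixed, which gives the factor $N$, or inserted in a cycle after one of the other $n-1$ indices, each choice giving $-1$. So the normalized density is $\det[K_N(x_i,x_k)]/N!$, and $R_n$ is the stated determinant.

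In the two sectors $\operatorname{Re}z^2\ge|z|^2/2$, so $1/F$ has Gaussian decay there. For imaginary $w\ne0$, the residue theorem gives

$$
\sum_j\frac{e^{c_jy}}{F'(c_j)(w-c_j)}=\frac1{2\pi i}\int_\Gamma\frac{e^{yz}\,dz}{F(z)(w-z)},
$$

which turns (2.6) into (2.4).

Finally we allow the $a_j$ to coincide. By (2.3), the integrand of (2.4) is bounded by $|wz|^{-1/2}$ times a function with Gaussian decay, locally uniformly in $x$, $y$ and the $a_j$. The integral therefore converges absolutely and is continuous in all these variables. The eigenvalues of $H_0+V$ are also continuous in $H_0$. Hence the formula for $R_n$, tested against continuous functions of compact support, extends to coinciding $a_j$.

## III. THE SCALING REGION NEAR THE CLOSING POINT

Three numbers describe the source:

$$
\tau=v-\sum_jb_j^2=\frac{N^{1/2}(1-m_2)}{m_4^{1/2}},\qquad
\sigma=\sum_jb_j^3=\frac{N^{1/4}m_3}{m_4^{3/4}},\qquad
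\epsilon=\max_j|b_j|. \tag{3.1}
$$

The first two measure the departure from the closing point. The third measures the influence of a single eigenvalue, since $\epsilon^4=\max_ja_j^{-4}/\sum_ja_j^{-4}$. Set

$$
\Theta(z)=\frac{\tau z^2}2-\frac{\sigma z^3}3-\frac{z^4}4,
$$

$$
K^{\tau,\sigma}(x,y)=\frac1{(2\pi i)^2}\int_{i\mathbb R}dw\int_\Gamma dz\;
\frac{e^{\Theta(w)-xw-\Theta(z)+yz}}{w-z}. \tag{3.2}
$$

For $\sigma=0$ this is the Pearcey kernel with parameter $\tau$, and $K^{0,0}$ is the kernel of [1] (see the Appendix). The kernel with a cubic term appears in [8].

**Theorem.** *For every $R\ge1$ there is a constant $C_R$ with the following property. For every $N$, and every source with nonzero eigenvalues such that $|\tau|\le R$ and $\epsilon\le\epsilon_R:=1/(3\sqrt R)$,*

$$
|K_N(x,y)-K^{\tau,\sigma}(x,y)|\le C_R\,\epsilon\qquad\text{for }|x|,|y|\le R. \tag{3.3}
$$

*Proof.* Taylor's formula with remainder, which is the usual expression for a Weierstrass primary factor, reads

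$$
\log(1-\zeta)=-\zeta-\frac{\zeta^2}2-\frac{\zeta^3}3-\int_0^1\frac{\zeta^4t^3\,dt}{1-t\zeta},
\qquad\zeta\notin[1,\infty).
$$

Applied to each factor in (2.2), it gives on $\Gamma\cup i\mathbb R$ the exact formula

$$
F(z)=\exp\Big(\frac{\tau z^2}2-\frac{\sigma z^3}3-S(z)\Big),\qquad
S(z)=\Big\langle\frac{z^4}{4(1-\beta z)}\Big\rangle. \tag{3.4}
$$

Here $\langle g(\beta)\rangle=\sum_jb_j^4\int_0^14t^3g(tb_j)\,dt$. Since $\sum_jb_j^4=1$, this is the average over a probability distribution on $[-\epsilon,\epsilon]$. Thus (3.2) is obtained from (2.4) by replacing $\beta$ with $0$.

On $\Gamma\cup i\mathbb R$ we have $\operatorname{Re}z^3=0$. Moreover $\operatorname{Re}z^4=|z|^4$ on $i\mathbb R$, and $\operatorname{Re}z^4=-|z|^4/2$ on $\Gamma$. So for every $|\beta|\le\epsilon_R$, identity (1.1) gives

$$
\pm\operatorname{Re}\frac{z^4}{4(1-\beta z)}\ge\frac{|z|^4}{8(1+\epsilon_R|z|)^2}, \tag{3.5}
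$$

with the upper sign on $i\mathbb R$ and the lower sign on $\Gamma$. The same bound then holds for both $S(z)$ and $z^4/4$. By (2.3) we also have

$$
\Big|S(z)-\frac{z^4}4\Big|=\Big|\Big\langle\frac{\beta z^5}{4(1-\beta z)}\Big\rangle\Big|\le\frac{\epsilon|z|^5}2. \tag{3.6}
$$

Write the integrands of (2.4) and (3.2) as $e^{A_N}/(w-z)$ and $e^{A}/(w-z)$, using (3.4) for the first. Put $s=|w|$ and $r=|z|$. The cubic terms are purely imaginary, so by (3.5) both $\operatorname{Re}A_N$ and $\operatorname{Re}A$ are at most $-h(s)-h(r)$, where

$$
h(r)=\frac{r^4}{8(1+\epsilon_Rr)^2}-\frac{Rr^2}2-Rr.
$$

This function depends only on $R$, and $h(r)\sim\frac58Rr^2$ as $r\to\infty$. Now use $|e^{A_N}-e^A|\le|A_N-A|\max(|e^{A_N}|,|e^A|)$, together with (3.6) and $|w-z|\ge\sqrt{rs}$. There are eight pairs of rays, and so

$$
|K_N(x,y)-K^{\tau,\sigma}(x,y)|\le\frac\epsilon{\pi^2}\int_0^\infty\!\!\int_0^\infty
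\frac{r^5+s^5}{\sqrt{rs}}\,e^{-h(r)-h(s)}\,dr\,ds .
$$

The integral is finite and depends only on $R$. ∎

## IV. INDEPENDENCE OF THE SOURCE

**Corollary.** *Consider sources with nonzero eigenvalues such that $\epsilon\to0$, $\sigma\to0$ and $\tau\to\tau_0\in\mathbb R$ as $N\to\infty$, and put $K=K^{\tau_0,0}$. Then, in the variable (2.1),*

$$
K_N\to K,\qquad R_n(x_1,\dots,x_n)\to\det[K(x_i,x_k)]_{i,k\le n},
$$

*uniformly on compact sets, for each $n$. The probability that a bounded interval $I$ contains no level tends to*

$$
E(I)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}\det[K(x_i,x_k)]_{i,k\le n}\,dx_1\cdots dx_n. \tag{4.1}
$$

*Proof.* The majorant $e^{-h(r)-h(s)}/\sqrt{rs}$ shows that (3.2) is jointly continuous in $\tau,\sigma,x,y$. The theorem therefore gives the convergence of $K_N$, and hence of $R_n$. By inclusion–exclusion, the probability at finite $N$ is the series (4.1) with $K_N$ in place of $K$, stopped at $n=N$. If $M$ bounds all the $|K_N|$ on $I^2$, Hadamard's inequality bounds the $n$th term by $(M|I|)^nn^{n/2}/n!$. This is summable, so we may pass to the limit term by term. ∎

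We now check the hypotheses for the sources considered in [1].

**Two eigenvalues.** If half of the $a_j$ equal $a$ and half equal $-a$, then $\sigma=0$, $\tau=N^{1/2}(a^2-1)$ and $\epsilon=N^{-1/4}$. For $a=1$ we have $x=N^{3/4}\lambda$, and $K_N=K^{0,0}+O(N^{-1/4})$ on compact sets.

**Symmetric sources.** For a symmetric source $m_1=m_3=0$, and the condition of [1] for the gap to close is $m_2=1$. Then $\tau=\sigma=0$, and the limit is $K^{0,0}$ whenever $\epsilon\to0$. Since $m_4\ge m_2^2=1$,

$$
\epsilon\le\frac{N^{-1/4}}{\min_j|a_j|}. \tag{4.2}
$$

The error is thus $O(N^{-1/4})$ if the $a_j$ stay away from the origin. The source enters the limit only through the unit of length $m_4^{1/4}N^{-3/4}$.

**A prescribed distribution.** One may instead fix any symmetric probability distribution $\rho_0$ with

$$
\int\frac{\rho_0(da)}{a^2}=1,\qquad M_4=\int\frac{\rho_0(da)}{a^4}<\infty. \tag{4.3}
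$$

The second integral fixes the quartic coefficient in the expansion made in [1]. Let $q$ be the quantile function of $|a|$. For even $N$, take the eigenvalues $\pm q((2j-1)/N)$, $1\le j\le N/2$.

For a nonnegative, nonincreasing function $g$ on $(0,1)$, comparison with the adjacent intervals gives

$$
\Big|\frac2N\sum_{j\le N/2}g\Big(\frac{2j-1}N\Big)-\int_0^1g\Big|\le\int_0^{1/N}g .
$$

Put $\eta=\int_0^{1/N}q^{-4}$, which tends to zero. The choice $g=q^{-4}$ gives $|m_4-M_4|\le\eta$. The choice $g=q^{-2}$, with the Cauchy–Schwarz inequality, gives $|m_2-1|\le(\eta/N)^{1/2}$. Also $q(1/N)^{-4}\le N\eta$. Hence

$$
\sigma=0,\qquad \tau^2\le\eta/m_4\to0,\qquad \epsilon^4\le\eta/m_4\to0.
$$

The limit is again $K^{0,0}$, for every $\rho_0$ satisfying (4.3), even when its support is unbounded or reaches the origin.

**Sources without symmetry.** If $m_2=1$ and $m_3=0$, then $\tau=\sigma=0$ and (4.2) holds, with or without symmetry. After a translation of $H_0$, these are the usual conditions for two components of the spectrum to merge [5,9]. If $\epsilon\to0$, the kernel $K^{0,0}$ appears around $\lambda=-m_1$.

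## V. SUMMARY AND DISCUSSION

We have recovered the universal kernel of [1], with its correlation functions and gap probabilities, from the finite-$N$ inequality (3.3). The asymptotic analysis consists of Taylor's formula and the identity (1.1). It needs no knowledge of the limiting density, no construction of steepest descent curves, and no division of the contours into near and far parts.

The angle $\pi/6$ is what makes this possible. The customary rays at $\pi/4$ are the directions of steepest descent of the limiting integrand. On them, however, the second term in the numerator of (1.1) survives, and it dominates at large $|z|$ with a sign that depends on $\beta$.

Some restriction such as $\epsilon\to0$ is needed, because individual eigenvalues of $H_0$ at distance of order $N^{-1/4}$ from the origin modify the kernel [15]. We have treated a Gaussian Hermitian $V$ and a Hermitian source. We have not considered the extensions in [1] to complex sources and to block matrices, the multi-time results of [2,7,8], or the non-Gaussian ensembles of [6].

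## APPENDIX: THE LIMITING KERNEL IN TERMS OF PEARCEY INTEGRALS

Take $\sigma=0$, and define

$$
\phi(x)=\frac1{2\pi i}\int_{i\mathbb R}e^{\Theta(w)-xw}\,dw,\qquad
\psi(y)=\frac1{2\pi i}\int_\Gamma e^{-\Theta(z)+yz}\,dz .
$$

We integrate by parts as in [2]. In the inner integral of (3.2), translate the right half of $\Gamma$ by $1$ and the left half by $-1$. For $w\neq0$ no pole is crossed, and the integrand decays at infinity in the region swept out. The same translation leaves $\psi$ unchanged.

On the new contours $|w-z|\ge1$, so the integral of $(\partial_w+\partial_z)\big[e^A/(w-z)\big]$ vanishes. The operator $\partial_w+\partial_z$ annihilates $1/(w-z)$, and it multiplies $e^A$ by $\Theta'(w)-\Theta'(z)-x+y$. Therefore

$$
(x-y)K^{\tau,0}(x,y)=\frac1{(2\pi i)^2}\iint(\tau-w^2-wz-z^2)\,e^A\,dw\,dz .
$$

Under the integral, $w$ acts as $-\partial_x$ and $z$ as $\partial_y$. This gives

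$$
K^{\tau,0}(x,y)=\frac{\phi'(x)\psi'(y)-\phi''(x)\psi(y)-\phi(x)\psi''(y)+\tau\phi(x)\psi(y)}{x-y}, \tag{A.1}
$$

and the value at $x=y$ follows by continuity.

Since $\cos4\theta\le-\frac12$ for $\pi/6\le\theta\le\pi/4$, the four rays in the definition of $\psi$ may be rotated onto the diagonals. For $\tau=0$, with $\omega=e^{i\pi/4}$, we find

$$
\phi(x)=\frac1\pi\int_0^\infty e^{-t^4/4}\cos(tx)\,dt,\qquad
\psi(y)=-\frac2\pi\operatorname{Im}\int_0^\infty\omega\,e^{-t^4/4}\sinh(\omega ty)\,dt .
$$

These are the functions $\hat\phi$ and $\hat\psi$ of [1], and (A.1) at $\tau=0$ is the kernel $\hat K$ found there.
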